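\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title[Solvability of Decentralized Secure State-Tracking]{A Short Proof of the Solvability Theorem for Decentralized Secure State-Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper revisits the problem of tracking the state of a known, noise-free linear system over a fixed, connected, synchronous network. An adversary controls the readings of a fixed set of at most $s$ sensors, but not the computations or messages of any node. Mao and Tabuada showed, under a condition on the sampling rate, that the problem is solvable exactly when the system is $2s$-sparse detectable. We give a short proof that does not need this condition. It has two steps: (1) the nodes compute an old block of compressed measurements exactly, and (2) each node recovers the unstable part of the old state from this block and propagates it to the present. The error decays exponentially, uniformly over all such attacks. Separately, we show that a single substitution proves the convergence of Mao and Tabuada's consensus observer when all modes of its internal model satisfy their condition.
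\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Large physical systems are often monitored by networks in which each node sees only a part of the state and talks only to its neighbors. In the Decentralized Secure State-Tracking (DSST) problem, every node has to track the whole state even though up to $s$ sensors report arbitrary values.

Mao and Tabuada~\cite[Theorem~1]{MT} characterized the solvable instances.\footnote{Statement numbers and comparisons refer to the arXiv version of~\cite{MT}. We have not examined the text of the journal version.} Under a sampling-rate condition that couples the plant to the network, DSST is solvable if and only if the plant stays detectable after any $2s$ sensors are removed. In this paper we prove their theorem by an elementary argument, which also shows that the sampling-rate condition can be dropped.

\subsection{Related Work}
When one processor sees all the measurements, exact reconstruction of the state is governed by $2s$-sparse observability~\cite{FTD,CWH,ST}. Nakahira and Mo~\cite{NM} showed that $2s$-sparse detectability is the corresponding condition for bounded estimation error in the presence of noise. The number $2s$ arises because two competing explanations of the same data accuse at most $2s$ sensors in total. Our Lemmas~\ref{lem:nec} and~\ref{lem:decode} are the two directions of this known argument.

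Decentralized estimators have been built from distributed medians under a structural assumption on the plant~\cite{LKS}, and from saturated innovations followed by consensus steps~\cite{HRSJ}. Local filtering handles the stronger Byzantine adversary under conditions on the graph~\cite{MS}.

The closest work is~\cite{MT}, which contains the only proof of the decentralized characterization that we know. There, the nodes track a compressed version of the current measurements with a dynamic average consensus observer adapted from~\cite{BFL}. A local test is introduced so that attacked outputs may be assumed to obey the recursion of the plant. The convergence of the observer \cite[Theorem~2]{MT} is established through three lemmas and three propositions. A perturbation bound for a least-squares decoder then carries the convergence over to the state. We take from~\cite{MT} the idea of compression, the notion of sparse detectability with respect to a matrix, the decoding equation, and the necessity argument.

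Our other tools are also standard. Broadcasting by flooding is textbook material~\cite{Lynch}. For networks without attacks, Mitra et al.~\cite{MRBS} obtain distributed observers by propagating information of bounded age through the plant model, and Ortega et al.~\cite{ONB} recast distributed observation as the estimation of a constant parameter.

\subsection{Our Approach and Contributions}
The difficulty in~\cite{MT} comes from asking the nodes to agree on a signal that keeps moving and may grow exponentially. We ask them to agree on a block of \emph{past} measurements instead. This block is constant, so it can be computed exactly in finitely many steps, whatever the adversary has put into it. The plant model then makes up for the delay. Hence there is no error dynamics to stabilize, no test on the attacked outputs, and no perturbation analysis of the decoder.

Our contributions are the following.
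\begin{enumerate}
\item We give a short proof of the solvability theorem of~\cite{MT}. It covers every admissible compression matrix, gives exponential convergence, and uses no sampling-rate condition (Theorem~\ref{thm:main}).
\item We give a direct proof of the convergence theorem for the observer of~\cite{MT}, under the spectral hypothesis used in its original proof (Theorem~\ref{thm:observer}). This result is not needed for the first one.
\end{enumerate}

Table~\ref{tab} compares the two algorithms for $p$ nodes, $n$ states, and a compression matrix with $v$ rows. The shorter proof does not rely on larger or more frequent messages. Its cost is latency: an estimate is computed from data that are up to $2T$ steps old, where $T=n+p(p-1)$. As in~\cite{MT}, decoding is combinatorial in general and the model has no noise.

\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|}
\hline
 & \cite{MT} & This paper\\ \hline
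Sampling-rate condition & Yes & No\\ \hline
Local test on measurements & Yes & No\\ \hline
Global graph data used & $p$, $\lambda_{\max}$ & $p$\\ \hline
Reals sent to a neighbor per step & $2vn$ & At most $n$\\ \hline
Update rule & Time-invariant & $T$-periodic\\ \hline
Convergence & Exponential & Exponential\\ \hline
\end{tabular}
\medskip
\caption{The algorithms behind the two proofs.}
\label{tab}
\end{table}

\subsection{Paper Organization}
Sections~\ref{sec:notation} and~\ref{sec:formulation} fix the notation and the problem. Section~\ref{sec:solvability} proves necessity and states the main theorem. Section~\ref{sec:broadcast} shows how the nodes obtain the compressed measurements. Section~\ref{sec:solving} completes the proof and then treats the observer of~\cite{MT}. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Notations}
\label{sec:notation}

\subsection{Basic Notions}
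Let $P=\{1,\dots,p\}$. For $K\subseteq P$, the subspace $\R^K\subseteq\R^p$ consists of the vectors that vanish outside $K$. We write $\one\in\R^p$ for the vector of ones, and $\Vert\cdot\Vert$ for the Euclidean norm and the matrix norm it induces.

\subsection{Matrix Related Notions}
An eigenvalue is \emph{stable} if its modulus is less than $1$ and \emph{unstable} otherwise. A square matrix is stable if all its eigenvalues are. Given $A\in\R^{n\times n}$, the space $\R^n$ is the direct sum of the $A$-invariant subspaces belonging to the unstable and to the stable eigenvalues. Let $\Pi$ be the projection onto the former along the latter. By the Jordan form, there are $c>0$ and $\alpha\in(0,1)$ such that
\begin{equation}
\label{eq:Pi}
A\Pi=\Pi A,\qquad \Vert A^t(I-\Pi)\Vert\le c\alpha^t,\qquad A^tz\to0\iff \Pi z=0 .
\end{equation}

\subsection{Graph Related Notions}
The network is an undirected graph on $P$. Its weights satisfy $a_{ij}=a_{ji}>0$ if $i$ and $j$ are neighbors, and $a_{ij}=0$ otherwise. The Laplacian $\Lap$, given by $(\Lap u)_i=\sum_j a_{ij}(u_i-u_j)$, is symmetric and positive semi-definite. Its largest eigenvalue is denoted by $\lambda_{\max}$, and for a connected graph its kernel is spanned by $\one$. The Laplacian plays no role in the proof of Theorem~\ref{thm:main}.

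\section{Problem Formulation and Key Idea}
\label{sec:formulation}

\subsection{System Model}
Following~\cite{MT}, we consider
\begin{equation}
\label{eq:sys}
x[t+1]=Ax[t],\qquad y[t]=Cx[t]+e[t],\qquad t=0,1,2,\dots,
\end{equation}
with state $x[t]\in\R^n$, measurements $y[t]\in\R^p$, and attack $e[t]\in\R^p$. At time $t$, node $i$ reads the entry $y_i[t]$ and may send one message to its neighbors, who can use it at time $t+1$.

\subsection{Assumptions}
We use the first four assumptions of~\cite{MT}.

\begin{assumption}
\label{as:graph}
The graph is fixed, undirected, and connected.
\end{assumption}
\begin{assumption}
\label{as:attack}
There is a set $S\subseteq P$, unknown to the nodes, such that $|S|\le s$ and $e[t]\in\R^S$ for all $t$. The attack is otherwise arbitrary.
\end{assumption}
\begin{assumption}
\label{as:model}
Every node knows $A$ and $C$, and hence $n$ and $p$.
\end{assumption}
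\begin{assumption}
\label{as:honest}
All nodes, including those in $S$, compute and communicate as prescribed.
\end{assumption}

The fifth assumption of~\cite{MT}, that each $y_i$ is scalar, is built into~\eqref{eq:sys}. The sixth is the sampling-rate condition, which asks every unstable eigenvalue $a$ of $A$ to satisfy
\begin{equation}
\label{eq:sampling}
\bigl|a-\lambda^2/\lambda_{\max}^2\bigr|<1\quad\text{for every non-zero eigenvalue $\lambda$ of $\Lap$.}
\end{equation}
We do not impose it.

\subsection{The Decentralized Secure State-Tracking Problem}

\begin{definition}[DSST problem~\cite{MT}]
A solution of the DSST problem assigns to each node $i$ an algorithm, started at $t=0$ from a prescribed internal state, that turns the readings $y_i$ and the messages of its neighbors into estimates $\hat x_i[t]$. It must achieve $\hat x_i[t]-x[t]\to0$ for every $i\in P$, every $x[0]$, and every attack allowed by Assumption~\ref{as:attack}.
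\end{definition}

\subsection{Key Idea}
By~\eqref{eq:Pi}, it is enough for a node to know the unstable part $\Pi x[t]$ of the state. For any earlier time $\tau$ we have
\begin{equation}
\label{eq:key}
\Pi x[t]=A^{t-\tau}\,\Pi x[\tau].
\end{equation}
Thus an exact value of $\Pi x[\tau]$ loses nothing by arriving late, no matter how unstable the plant is. We will see that the $n$ compressed measurements starting at time $\tau$ determine this value, so the network only has to deliver finitely many numbers.

\section{Compression and Solvability of DSST}
\label{sec:solvability}

Fix a compression matrix $D\in\R^{v\times p}$, known to all nodes. We say that a solution is \emph{based on $Dy$} if any two runs with the same sequence $Dy[0],Dy[1],\dots$ produce the same estimates. For $D=I_p$ this holds for every solution, because by Assumption~\ref{as:honest} the measurements determine all messages and all estimates.

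\begin{definition}[Detectability]
\label{def:det}
A pair $(A,H)$ is detectable if $\Pi z=0$ for every $z$ that satisfies $HA^kz=0$ for $k=0,\dots,n-1$.
\end{definition}

This is the usual requirement that the unobservable modes be stable. By the Cayley--Hamilton theorem, a vector with $HA^kz=0$ for $k<n$ satisfies the same equation for all $k\ge0$.

\begin{definition}[Sparse detectability with respect to a matrix~\cite{MT}]
For $K\subseteq P$, let $L_K$ be any matrix with $\ker L_K=D\,\R^K$. The pair $(A,C)$ is $r$-sparse detectable with respect to $D$ if $(A,L_KDC)$ is detectable whenever $|K|\le r$. If this holds for $D=I_p$, the pair is called $r$-sparse detectable.
\end{definition}

For $D=I_p$ one may take $L_KC$ to be $C$ with the rows in $K$ set to zero. So $r$-sparse detectability means that detectability survives the removal of any $r$ or fewer sensors. We include the necessity argument of \cite[Lemma~2]{MT} for completeness.

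\begin{lemma}
\label{lem:nec}
If the DSST problem has a solution based on $Dy$, then $(A,C)$ is $2s$-sparse detectable with respect to $D$.
\end{lemma}

\begin{proof}
Let $|K|\le2s$ and suppose that $L_KDCA^tz=0$ for $t<n$, and hence for all $t$. Write $K=S_1\cup S_2$ with $|S_1|,|S_2|\le s$. Since $\ker L_K=D(\R^{S_1}+\R^{S_2})$, there are $e^1[t]\in\R^{S_1}$ and $e^2[t]\in\R^{S_2}$ such that
\[
D\bigl(CA^tz+e^1[t]\bigr)=De^2[t]\qquad\text{for all }t.
\]
The run from $x[0]=z$ under the attack $e^1$ and the run from $x[0]=0$ under the attack $e^2$ therefore produce the same estimates. These estimates track both $A^tz$ and $0$. Hence $A^tz\to0$, that is, $\Pi z=0$.
\end{proof}

We can now state the main theorem.

\begin{theorem}
\label{thm:main}
Consider the system~\eqref{eq:sys} under Assumptions~\ref{as:graph}--\ref{as:honest}. The DSST problem is solvable if and only if $(A,C)$ is $2s$-sparse detectable.

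More generally, for any $D\in\R^{v\times p}$, it has a solution based on $Dy$ if and only if $(A,C)$ is $2s$-sparse detectable with respect to $D$. In that case there is such a solution whose messages are vectors in $\R^n$ and which satisfies
\begin{equation}
\label{eq:rate}
\Vert\hat x_i[t]-x[t]\Vert\le\beta\alpha^t\Vert x[0]\Vert\qquad\text{for all } i\in P,\ t\ge0,
\end{equation}
where $\alpha\in(0,1)$ and $\beta>0$ depend neither on $x[0]$ nor on the attack.
\end{theorem}

\begin{proof}
The first statement is the case $D=I_p$ of the second. For general $D$, Lemma~\ref{lem:nec} gives necessity, and Lemma~\ref{lem:suff} in Section~\ref{sec:solving} provides the solution.
\end{proof}

\section{Reduction to Broadcasting}
\label{sec:broadcast}

Let $d_j$ be the $j$-th column of $D$, and let $Y_j[\tau]=(y_j[\tau],\dots,y_j[\tau+n-1])^T$ collect $n$ consecutive readings of node $j$. The block of compressed measurements that starts at time $\tau$ is a sum with one term per node:
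\begin{equation}
\label{eq:Z}
Z[\tau]=\begin{bmatrix}Dy[\tau]&\cdots&Dy[\tau+n-1]\end{bmatrix}=\sum_{j=1}^p d_j\,Y_j[\tau]^T\in\R^{v\times n}.
\end{equation}

\begin{lemma}
\label{lem:broadcast}
Let $T=n+p(p-1)$. Under Assumptions~\ref{as:graph},~\ref{as:model} and~\ref{as:honest}, every node can obtain $Z[\tau]$ by time $\tau+T$, using only the steps $\tau,\dots,\tau+T-1$ and messages in $\R^n$.
\end{lemma}

\begin{proof}
During the first $n$ steps each node $j$ records $Y_j[\tau]$. The remaining steps are split into $p$ phases of length $p-1$. At each step of phase $j$, every node that holds $Y_j[\tau]$ sends it to its neighbors. As the graph is connected, the set of holders grows at each step until it equals $P$. So at the end of the phase every node holds $Y_j[\tau]$ and adds the $j$-th term of~\eqref{eq:Z} to a running sum.
\end{proof}

For this purpose a node stores only its own readings, the vector being relayed, and the running sum. This amounts to $(v+2)n$ real numbers, together with a counter modulo $T$.

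\begin{remark}
If the distinct non-zero eigenvalues $\lambda_1,\dots,\lambda_m$ of $\Lap$ are known, finite-time average consensus~\cite{Kibangou,HJOV} can replace the $p$ phases. Indeed, $\prod_{k=1}^m(I-\Lap/\lambda_k)$ fixes $\one$ and annihilates $\one^\perp$, so it equals $\frac1p\one\one^T$, and each factor costs one exchange between neighbors. Applied to the local values $p\,d_jY_j[\tau]^T$, it yields $Z[\tau]$ at every node. This lowers $T$ to $n+m\le n+p-1$, with messages of $vn$ real numbers.
\end{remark}

\section{Solving the DSST Problem}
\label{sec:solving}

\subsection{Reconstructing a Past State}
Given $Z[\tau]$, a node looks for a state and an attack that explain it. That is, it looks for $\xi\in\R^n$, a set $\hat S\subseteq P$ with $|\hat S|\le s$, and vectors $f_0,\dots,f_{n-1}\in\R^{\hat S}$ such that
\begin{equation}
\label{eq:decode}
Dy[\tau+k]=D\bigl(CA^k\xi+f_k\bigr),\qquad k=0,\dots,n-1.
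\end{equation}
For each of the finitely many sets $\hat S$, this is a system of linear equations.

\begin{lemma}
\label{lem:decode}
Let Assumption~\ref{as:attack} hold and let $(A,C)$ be $2s$-sparse detectable with respect to $D$. Then~\eqref{eq:decode} has a solution, and every solution satisfies $\Pi\xi=\Pi x[\tau]$.
\end{lemma}

\begin{proof}
The true values $\xi=x[\tau]$, $\hat S=S$, $f_k=e[\tau+k]$ form a solution. Given any solution, put $K=S\cup\hat S$, so that $|K|\le2s$. Subtracting the two sets of equations gives
\[
DCA^k(\xi-x[\tau])=D\bigl(e[\tau+k]-f_k\bigr)\in D\,\R^K=\ker L_K,\qquad k=0,\dots,n-1.
\]
Since $(A,L_KDC)$ is detectable, $\Pi(\xi-x[\tau])=0$.
\end{proof}

\subsection{Tracking the Current State}
The complete algorithm at node $i$ is as follows. For $t<T$ the node outputs $\hat x_i[t]=0$. For each $\tau=0,T,2T,\dots$ it computes $Z[\tau]$ as in Lemma~\ref{lem:broadcast}, selects a solution $\xi[\tau]$ of~\eqref{eq:decode} by some fixed rule, and outputs
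\begin{equation}
\label{eq:output}
\hat x_i[t]=A^{t-\tau}\,\Pi\,\xi[\tau]\qquad\text{for }\tau+T\le t<\tau+2T.
\end{equation}
Different blocks are computed during disjoint time intervals, so a node sends at most one message per step. Each $Z[\tau]$ is available by the time~\eqref{eq:output} needs it.

\begin{lemma}
\label{lem:suff}
Let Assumptions~\ref{as:graph}--\ref{as:honest} hold and let $(A,C)$ be $2s$-sparse detectable with respect to $D$. Then this algorithm is a solution of the DSST problem based on $Dy$, and it satisfies~\eqref{eq:rate}.
\end{lemma}

\begin{proof}
The estimates are functions of the blocks $Z[\tau]$, hence of $Dy$. By Lemma~\ref{lem:decode} and~\eqref{eq:key}, we have $\hat x_i[t]=\Pi x[t]$ for all $t\ge T$. The error $x[t]-\hat x_i[t]$ therefore equals $A^t(I-\Pi)x[0]$ for $t\ge T$, and it equals $A^tx[0]$ for $t<T$. With $c$ and $\alpha$ from~\eqref{eq:Pi}, the bound~\eqref{eq:rate} holds for $\beta=\max\{c,\ \max_{t<T}\alpha^{-t}\Vert A^t\Vert\}$.
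\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\subsection{The Dynamic Consensus Observer Revisited}
Most of the original proof is spent on the convergence of one observer. We have not used that observer, but it is of interest in itself, and it too can be analyzed briefly. Each node $i$ has an input $\phi_i[t]\in\R^n$ with $\phi_i[t+1]=\hat A\phi_i[t]$, and it runs
\begin{equation}
\label{eq:observer}
\left\{
\begin{aligned}
W_i[t+1]&=(\hat A-I)W_i[t]-2k_I\textstyle\sum_j a_{ij}(\eta_j[t]-\eta_i[t])+\phi_i[t],\\
b_i[t+1]&=\hat Ab_i[t]+k_I\textstyle\sum_j a_{ij}(W_j[t]-W_i[t]),\\
\eta_i[t]&=k_Pb_i[t]+k_I\textstyle\sum_j a_{ij}(W_j[t]-W_i[t]).
\end{aligned}
\right.
\end{equation}

\begin{theorem}[{\cite[Theorem~2]{MT}}]
\label{thm:observer}
Let Assumption~\ref{as:graph} hold with $p\ge2$, and let every eigenvalue $a$ of $\hat A$ satisfy~\eqref{eq:sampling}. Take $k_P=1$ and $k_I=1/(\sqrt2\,\lambda_{\max})$. Then, for all initial conditions and every node $i$, the error $W_i[t]-\frac1p\sum_j\phi_j[t]$ converges to zero exponentially.
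\end{theorem}

\begin{proof}
Let $W$, $b$, $\phi$ be the $n\times p$ matrices with columns $W_i$, $b_i$, $\phi_i$. Write $X^+$ for $X[t+1]$, and put $M=2k_I^2\Lap^2=\Lap^2/\lambda_{\max}^2$. Eliminating $\eta$ from~\eqref{eq:observer} gives
\[
W^+=(\hat A-I)W-WM+2k_Ib\Lap+\phi,\qquad b^+=\hat Ab-k_IW\Lap .
\]
Now substitute $q=\phi+2k_Ib\Lap-W$. Then
\begin{align*}
W^+&=\hat AW-WM+q,\\
q^+&=\hat A\phi+(2k_I\hat Ab\Lap-WM)-(\hat AW-WM+q)=(\hat A-I)q .
\end{align*}
The matrix $\hat A-I$ is stable, by~\eqref{eq:sampling} with $\lambda=\lambda_{\max}$. So $q$ decays exponentially.

It remains to evaluate the error matrix $\Delta=W-\frac1p\phi\one\one^T$ on an eigenbasis of $\Lap$. Since $\Lap\one=0$, we have $\Delta\one=(W-\phi)\one=-q\one$, which decays exponentially. If $\Lap u=\lambda u$ with $\lambda\ne0$, then $\one^Tu=0$, so $\Delta u=Wu$, and
\[
(Wu)^+=\bigl(\hat A-(\lambda^2/\lambda_{\max}^2)I\bigr)Wu+qu .
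\]
By~\eqref{eq:sampling} this is a stable linear system with an exponentially decaying input, so $\Delta u$ decays exponentially as well.
\end{proof}

\begin{remark}
In~\cite{MT}, $\hat A$ is a companion matrix of the plant, and~\eqref{eq:sampling} is assumed for the unstable eigenvalues. The stable modes are set aside \cite[Remark~5]{MT}, after which the proof uses~\eqref{eq:sampling} for every eigenvalue of $\hat A$. Theorem~\ref{thm:observer} makes this hypothesis explicit. Stable modes cannot simply be exempted from it: for the scalar $\hat A=-1/2$, the sum $\sum_i(\phi_i-W_i)$ is multiplied by $-3/2$ at every step, whatever the gains. Theorem~\ref{thm:main} has no such restriction.
\end{remark}

\section{Concluding Remarks}
\label{sec:conclusion}
For a noise-free plant on a fixed connected network, with attacks confined to a fixed set of at most $s$ sensors, we have given a short proof that $2s$-sparse detectability characterizes the solvability of DSST at any sampling rate. Connectivity is used only to deliver a block of past measurements, and sparse detectability is used only to decode it.

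In the presence of noise the delay would matter, because~\eqref{eq:output} multiplies any decoding error by $A^{t-\tau}$. We have not studied the resulting trade-off between message size, delay, and accuracy. Nor does the argument cover Byzantine nodes, since Lemma~\ref{lem:broadcast} relies on faithful relaying.

\end{document}
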